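# Undirected arcs across plates

Claude

*Autonomous unpublished manuscript*

## Abstract

In a chain graph with plates, no undirected arc may cross the boundary of a plate. This paper asks what the restriction costs. Without it, the distribution of the first few cases usually changes as further cases are added. I show that whenever it does not change, the data can be generated by a finite-state network that obeys the restriction. This holds for any number of overlapping plates, with hidden and deterministic nodes, and with a sharp bound on the number of states. For Markov logic networks, which also join different cases in one plate, I give an exact consistency test for finite weights and any number of logical variables. Such a test was known for two variables.

## 1 Introduction

A model for learning has to describe samples of every size. Plates do this with a single diagram, whose boxed parts are copied once for each case. In (Buntine, 1995, Definition 11) plates may overlap, but undirected arcs must not cross their boundaries. Together with the rule that directed arcs point into plates, this makes the model *consistent*, or projective: a small sample is distributed like part of a large one.

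The rule excludes natural models, such as a Boltzmann machine with one plate for each layer. These are now studied as plated factor graphs (Obermeyer et al., 2019). Most are inconsistent, but some are consistent, and others are consistent on their observed variables only. Does the rule exclude any consistent distribution for the data?

If continuous hidden variables may be introduced, the Aldous–Hoover theorem gives every consistent exchangeable family a directed representation (Kallenberg, 2005; Jaeger & Schulte, 2020). That representation involves arbitrary measurable functions. The question here is whether finitely many states, and hence finite tables, are enough.

The closest earlier results concern fully observed models. Shalizi and Rinaldo (2013) characterize the exponential families that are consistent at all parameter values at once. For Markov logic networks, Jaeger and Schulte (2018) give a syntactic sufficient condition, and Malhotra and Serafini (2022) give a necessary and sufficient condition for two logical variables. In a directed setting, Weitkämper (2021) characterizes consistent probabilistic logic programs by identifying a consistent family with its large-sample limit. I use that idea too.

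The main result is Theorem 1. When the plates of any finite-state undirected model grow one after another, the limit is a finite-state directed model. The restriction on undirected arcs therefore loses no consistent model. Theorems 2 and 3 extend the result of Malhotra and Serafini, first to any number of logical variables and then, for two variables, to hidden relations and hard constraints.

Sections 2 and 3 set up directed and undirected networks with plates. Section 4 introduces the property that survives passage to the limit, and Section 5 proves the main theorem. Section 6 treats Markov logic. Section 7 gives examples that mark the boundaries of the results.

## 2 Directed networks with plates

Number the plates $1,\dots,d$. An *index* is a pair $(P,i)$, naming case $i$ of plate $P$. A *site* is a set of indices with at most one from each plate, and its *type* is the set of plates it uses. The *box* $n=(n_1,\dots,n_d)$ consists of the sites whose indices satisfy $1\le i\le n_P$. It includes the empty site.

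Bundle together the variables of a diagram that lie in exactly the same plates. Expanding the diagram then gives one variable $x_s$ for each site $s$. Its state set depends only on the type of $s$, is finite throughout this paper, and may be a single point. Write $x_{\le s}=(x_t:t\subseteq s)$ and $x_{<s}=(x_t:t\subsetneq s)$.

**Definition 1** *A* directed plate model *has, on every box, the distribution*

$$p(h)=\prod_s q_{type(s)}(h_s\mid h_{<s}) \qquad (1)$$

*for fixed conditional probability tables $q_T$. Its* data *are $y_s=o_{type(s)}(h_s)$ for fixed functions $o_T$.*

Such a model obeys Buntine's rules, since every arc points into plates. Conversely, a finite-state chain graph that obeys them takes the form (1) after bundling. Each chain component has a single type, and the types of its parents are subsets of that type.

Fix a plate $P$. The *base* of a configuration is its part on the sites that do not use $P$. Its *$i$-th slice* is its part on the sites containing $(P,i)$. Directed plate models can be recognized from their slices. The proof uses the repeated Cauchy–Schwarz argument from hypergraph quasirandomness (Gowers, 2007).

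**Lemma 1** *Let $H$ be a random configuration on all sites. Suppose that for every plate and every box, including boxes with empty plates, the slices are i.i.d. given the base. Then $H$ satisfies Equation (1).*

**Proof** The hypothesis makes the distribution invariant under permutations within each plate, so it applies to any finite set of indices. Fix a site $s$ of type $T$, and let $q_T$ be the conditional distribution of $H_s$ given $H_{<s}$. For $s$ nonempty and a state $a$, put

$$r=1[H_s=a]-q_T(a\mid H_{<s}).$$

First take a finite set of indices $A\supseteq s$ that uses only plates in $T$. Condition $H_s$ on all other sites within $A$. For $P\in T$, the slice containing $s$ is independent of the other slices given the base, so the other slices can be dropped from the conditioning. Doing this for each $P\in T$ in turn leaves only $H_{<s}$. Thus $r$ is orthogonal to every function of the other sites within $A$.

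For each $v\in s$ take a new index $v'$ in the same plate. For $J\subseteq s$, let $r_J$ be $r$ with $v$ replaced by $v'$ for all $v\in J$. If $J\ne\emptyset$, then $r_J$ does not involve $H_s$. Hence

$$E\prod_{J\subseteq s}r_J=0. \qquad (2)$$

Now, for each $v\in s$, let $b_v$ be a function of finitely many sites, in any plates, none of which contains $v$. Assume $|b_v|\le1$, and choose the new indices outside all these sites. Fix $v$, put $R=r\prod_{u\ne v}b_u$, and let $R'$ be $R$ with $v$ replaced by $v'$. Work in a box containing all the indices involved. Given the sites that contain neither $v$ nor $v'$, the factor $b_v$ is fixed and $R,R'$ are i.i.d. By Cauchy–Schwarz,

$$(E[Rb_v])^2\le E[RR']=E\Big[r\,r_{\{v\}}\prod_{u\neq v}b_ub_u'\Big],$$

where $b_u'$ is $b_u$ with $v$ replaced by $v'$. The function $b_ub'_u$ involves no site containing $u$, so the step can be repeated for each remaining index of $s$. With Equation (2) this gives

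$$\Big(E\Big[r\prod_{v\in s}b_v\Big]\Big)^{2^{|s|}}\le E\prod_{J\subseteq s}r_J=0 .$$

The indicator of any configuration on finitely many sites that do not contain $s$ is a product $\prod_v b_v$. So, given $H_{<s}$, the variable $H_s$ is independent of all sites not containing $s$. List the sites of a box by increasing size and apply the chain rule. □

## 3 Undirected networks with plates

Now let undirected arcs cross plate boundaries. A clique potential is copied once for each choice of indices in the plates that its variables occupy. Collecting the potentials by these sets of plates gives the following form.

**Definition 2** *An* undirected plate model *has, on every box $n$ with all $n_P\ge1$, the distribution*

$$p_n(x)\propto w(x)=\prod_s f_{type(s)}(x_{\le s}) \qquad (3)$$

*for fixed functions $f_T\ge0$. Its data are $y_s=o_{type(s)}(x_s)$. Let $K$ be the number of configurations of positive weight on the box $(1,\dots,1)$, and assume $K\ge1$.*

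Copying one of these $K$ configurations throughout a box shows that $p_n$ is always defined. Zeros in the $f_T$ allow deterministic nodes, and the functions $o_T$ allow hidden ones. From here on, boxes have no empty plates unless stated otherwise. The marginal of a distribution $\pi$ on a smaller box $n$ is written $\pi|_n$.

**Definition 3** *The data are* consistent *if they have the same distribution under $p_n$ and under $p_N|_n$ whenever $n\le N$.*

For instance, take spins $x_i,z_j\in\{\pm1\}$ in two plates, with weight $\prod_{i,j}e^{\beta x_iz_j}$ and $\beta>0$. When $n_1=2$, the odds that $x_1=x_2$ are $\cosh(2\beta)^{n_2}$, so the spins are inconsistent. Now couple a global spin to every $x_i$ in the same way, and observe only noisy copies of it. The global spin is fair at every size, by symmetry, so these data are consistent. Consistency of the data therefore does not pass to the hidden variables, and Lemma 1 cannot be applied to Equation (3) directly.

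## 4 Flat distributions

Summing out part of a box destroys the form (3). Two weaker properties are easier to keep.

**Definition 4** *A distribution $\pi$ on a box is* flat *if there is a constant $c>0$ with $\pi(x)\in\{0,\,c\,w(x)\}$ for all $x$. It is* mixed *if, for every plate, the slices given the base follow a mixture of i.i.d. distributions.*

For a plate $P$, a base $b$ and slices $a_1,\dots,a_m$, the weight splits as

$$w(x)=u(b)\prod_{i=1}^m u_b(a_i),$$

where $u$ and $u_b$ do not depend on $m$. So $p_n$ is both flat and mixed.

Marginals of mixed distributions on smaller boxes are mixed. So are limits on a fixed box, because the condition for each plate defines the convex hull of a compact set in finite dimensions. Flatness is generally lost under marginalization, but the next two lemmas show that it returns in the limit.

**Lemma 2** *Let $\pi$ be flat, with constant $c$, and mixed. Let plate $P$ have size $m\ge2$. For each base $b$ of positive probability there are pairwise disjoint sets of slice values, called classes, on which $u_b>0$, such that*

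$$\pi(x)=\begin{cases}c\,w(x)&\text{if all slices of } x \text{ lie in one class of its base,}\\0&\text{otherwise.}\end{cases}$$

*In particular, given the base and the first slice, the remaining slices are i.i.d.*

**Proof** Fix $b$, and write $\pi(b,a_1,\dots,a_m)=\int\prod_i\nu(a_i)\,d\rho(\nu)$, where $\rho$ is a finite measure on distributions $\nu$ of one slice. Discard the values $a$ with $\nu(a)=0$ almost everywhere. Every remaining value has $\pi(b,a,\dots,a)>0$. By flatness $u_b(a)>0$, and the function $g_a(\nu)=\nu(a)/u_b(a)$ satisfies

$$\int g_a^m\,d\rho=c\,u(b).$$

Suppose $g_ag_{a'}>0$ on a set of positive measure. Then $\pi(b,a,\dots,a,a')>0$, so flatness also gives

$$\int g_a^{m-1}g_{a'}\,d\rho=c\,u(b).$$

This is equality in Hölder's inequality, for two functions of equal $L^m$ norm. Hence $g_a=g_{a'}$ almost everywhere.

Put $a$ and $a'$ in one class when $g_a=g_{a'}$ almost everywhere. Functions from different classes have product zero almost everywhere. So $\int\prod_i g_{a_i}\,d\rho$ equals $c\,u(b)$ when the $a_i$ share a class, and is zero otherwise. This is the stated formula. The base and first slice identify the class, and the other slices are then independent with distribution proportional to $u_b$ on it. □

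To avoid repeated passage to subsequences, fix a free ultrafilter on the positive integers and write $\lim^*$ for the limit along it. This limit exists for every bounded sequence, respects sums and products, and agrees with the ordinary limit when there is one.

**Lemma 3** *Fix a box $n$ and a plate $P$. For each $m\geq n_P$, let $\pi_m$ be flat and mixed on the box obtained from $n$ by giving $P$ size $m$. Then $\lim^*_m\pi_m|_n$ is flat and mixed.*

**Proof** Only flatness needs proof. For $m\ge2$, let $\mathcal C_m$ be the set of pairs $(b,C)$, where $b$ is a base of positive probability under $\pi_m$ and $C$ is one of its classes. The other plates have fixed sizes, so there are finitely many possibilities for $\mathcal C_m$. It therefore equals one set $\mathcal C$ for all $m$ in some member of the ultrafilter. Consider only these $m$.

Put $\lambda(b,C)=\sum_{a\in C}u_b(a)$, and let $\lambda_{\max}$ be its maximum over $\mathcal C$. Suppose a configuration $x$ on $n$ has base $b$ and all its slices in $C$, where $(b,C)\in\mathcal C$. This pair is unique, since $n_P\ge1$ and the classes are disjoint. By Lemma 2,

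$$\pi_m|_n(x)=w(x)\cdot c_m\lambda_{\max}^{m-n_P}\cdot\left(\frac{\lambda(b,C)}{\lambda_{\max}}\right)^{m-n_P},$$

where $c_m$ is the constant of $\pi_m$. All other configurations have probability zero.

The middle factor does not depend on $x$. It is bounded, as is seen by taking $x$ from a maximizing pair. The last factor tends to $0$ or $1$. So the limit takes only the values $0$ and $c\,w(x)$ for one constant $c$, which is positive because the total mass is one. □

## 5 From undirected to directed plates

Proofs of the Aldous–Hoover theorem build hidden variables by comparing each case with infinitely many reference cases. For a flat distribution, one reference case in each plate turns out to be enough. This is why the hidden variables stay finite.

**Theorem 1** *Given an undirected plate model, put*

$$\mu_n={\lim_{N_d}}^*\cdots{\lim_{N_1}}^*\;p_N|_n .$$

*There is a directed plate model on the same plates, with at most $K$ states at each site, whose data have distribution $\mu_n$ on every box $n$.*

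*Consequently, the consistent data distributions of undirected plate models are exactly the data distributions of directed plate models.*

**Proof** Start with the family $p_n$, and apply Lemma 3 to plates $1,\dots,d$ in turn. Each stage produces a flat and mixed distribution on every box, and the last stage produces $\mu_n$. Marginalization commutes with the limits, so the $\mu_n$ are the marginals of one infinite random configuration $X$. Since they are mixed, $X$ is invariant in distribution under permutations within each plate.

Renumber the cases in each plate as $0,1,2,\dots$. For a site $s$ with positive case numbers, let $\hat s$ be $s$ together with the index $(P,0)$ for each plate $P$ that $s$ does not use. Define

$$H_s=X_{\le\hat s}.$$

This is a configuration on a box of size $(1,\dots,1)$. By flatness it has positive weight, so it takes at most $K$ values.

Take any box $n$, with empty plates allowed. The restriction of $H$ to $n$ carries the same information as the restriction of $X$ to cases $0,\dots,n_Q$ in each plate $Q$. The latter box has no empty plate.

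Fix a plate $P$ with $n_P\ge1$. The base of $H$ carries the same information as the base of $X$ together with its slice $0$. Slice $i$ of $H$ is a fixed function of slice $i$ of $X$ and the base of $X$. By Lemma 2, the slices of $H$ are i.i.d. given its base. By Lemma 1, $H$ is a directed plate model.

Since $s\subseteq\hat s$, the variable $X_s$ is a coordinate of $H_s$. By permutation invariance, $X$ has distribution $\mu_n$ on cases $1,\dots,n_P$ of the plates $P$. This proves the first claim.

If the original data are consistent, their distribution under $p_N|_n$ does not depend on $N$. It is then also their distribution under $\mu_n$, and $o_{type(s)}(X_s)$ is a function of $H_s$. Conversely, a directed plate model is an undirected one with $f_T=q_T$. It is consistent, as is seen by summing out sites in order of decreasing size. □

The same argument applies if the data distributions merely converge as $\min_PN_P\to\infty$: their limit comes from a directed plate model. Note that the construction has one node for each set of plates, so plates that were nested may be redrawn as overlapping.

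The theorem extends to graphs with arcs of both kinds. Interpret such a graph by expanding it, sharing the clique potentials among copies, and normalizing each expanded chain component given its parents.

**Corollary 1** *Take a finite-state chain graph with plates in which undirected arcs may cross plate boundaries. Suppose that each parent of a chain component lies only in plates that contain the whole component. If the data are consistent, they are the data of a directed plate model.*

**Proof** Let $T$ be the set of plates containing the whole of a given component. The expansion has one copy of the component for each site of type $T$. Given its parents, a copy is an undirected plate model on the remaining plates. There are finitely many such models, one for each parent value.

The parents of a copy that meets the box $n$ lie in $n$. So the marginal on $n$ is a finite product of marginals of these models, and the iterated limit can be taken factor by factor. Replace each factor by the directed model of Theorem 1. Place its nodes in the plates $T$ as well, and let the parents of the component select its tables. Every arc now points into plates, and by consistency the data distribution is unchanged. □

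When no undirected arc crosses a boundary, the condition on parents is just Buntine's rule for directed arcs.

## 6 Arcs between cases of one plate

Markov logic networks (Richardson & Domingos, 2006) also let a potential involve several cases of the same plate. Fix a finite set of relations, some of which may be declared symmetric or irreflexive. For a structure $x$ on $\{1,\dots,n\}$, let $x_S$ list the truth values of the atoms whose set of arguments is exactly $S$. Define $x_{\le S}$ and $x_{<S}$ as before.

**Definition 5** *A* $k$-variable Markov logic network *has relations of arity at most $k$ and, for every $n$, a distribution*

$$p_n(x)\propto\prod_{|S|\le k}f(x_{\le S}),$$

*where $f\ge0$ is fixed and invariant under isomorphism. Its* local sums *are $c(x_{<S})=\sum_{x_S}f(x_{\le S})$.*

Weighted quantifier-free formulas, without constants or function symbols, take this form when their groundings are grouped by the set of cases they use. Finite weights give $f>0$, and hard constraints give zeros.

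Call the network *directed* if its local sums depend only on $|S|$. In that case $p_n$ is the product of the conditional probabilities $f/c$, as in Equation (1).

The next proof uses the following form of the Aldous–Hoover theorem (Kallenberg, 2005, Theorem 7.22). An exchangeable random structure on the positive integers can be generated from independent uniform variables $U_S$, indexed by finite sets. Each atom is a measurable function of the $U_S$ with $S$ contained in its set of arguments, and the construction commutes with renaming the cases.

**Theorem 2** *For a Markov logic network with $f>0$, the following are equivalent.*

*(a) The distributions $p_n$ are consistent.*

*(b) Some infinite exchangeable structure has marginals $\mu_n$ with $\max_x|\log(p_n(x)/\mu_n(x))|=o(n)$ along an infinite sequence of sizes $n$.*

*(c) The network is directed.*

**Proof** Summing out sets in order of decreasing size shows that (c) implies (a). Kolmogorov's extension theorem shows that (a) implies (b).

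Assume (b), and let $n$ run along the given sequence. Let $1\le j\le k$, and suppose inductively that the local sums are constant at each size greater than $j$. Sum out all atoms with at least $j$ distinct arguments, and call what remains a *reduced* structure. The resulting marginals $p'_n$ and $\mu'_n$ still satisfy the bound in (b), and

$$p'_n(x)\propto\prod_{|S|=j}c(x_{<S})\prod_{|S|<j}f(x_{\le S}).$$

Put $g=\log c$ on sets of size $j$, and let $\bar g(x)$ be its average over all such sets. There are constants $\gamma_n$ such that, uniformly in $x$,

$$\log p'_n(x)=\binom nj\big(\bar g(x)-\gamma_n\big)+O(n^{j-1}). \qquad (4)$$

Let $\nu$ be any infinite exchangeable reduced structure with $\nu_n\le e^{O(n^{j-1})}\mu'_n$. There are $e^{O(n^{j-1})}$ reduced structures on $n$ cases, so

$$0\le-E_\nu\log p'_n=\mathrm{Entropy}(\nu_n)+E_\nu\log\frac{\nu_n}{p'_n}\le O(n^{j-1})+o(n)=o(n^j).$$

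By Equation (4), $\gamma_n\to E_\nu g$. This applies in particular to $\nu=\mu'$. Hence every such $\nu$ satisfies

$$E_\nu g=\gamma,\qquad\text{where }\gamma=E_{\mu'}g. \qquad (5)$$

Represent $\mu'$ by uniform variables $U_S$ with $|S|<j$. Fix a reduced structure $a$ on $\{1,\dots,j\}$ and $\varepsilon>0$. Since $f>0$, condition (b) gives $a$ positive probability under $\mu'$. By the Lebesgue density theorem there are intervals $I_S$ of positive length, for $S\subsetneq\{1,\dots,j\}$, such that $a$ has probability at least $1-\varepsilon$ given the event $B=\{U_S\in I_S\text{ for all these }S\}$.

Color all cases independently with colors $1,\dots,j$, using probabilities $\alpha_1,\dots,\alpha_j$. If the members of a set $S$ with $|S|<j$ have distinct colors, draw $U_S$ uniformly from the interval indexed by its set of colors. Otherwise draw it uniformly from $[0,1]$. Make these draws independently given the colors, and let $\nu$ be the resulting exchangeable structure. On $n$ cases only $O(n^{j-1})$ variables are altered, each with bounded density. So Equation (5) applies.

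Now $E_\nu g$ is a homogeneous polynomial of degree $j$ in $\alpha$. It equals $\gamma$ on the simplex, so it is $\gamma(\alpha_1+\dots+\alpha_j)^j$. The coefficient of $\alpha_1\cdots\alpha_j$ comes from the $j!$ colorings that use every color. By invariance under isomorphism, each contributes $E_{\mu'}[g\mid B]$. Therefore $E_{\mu'}[g\mid B]=\gamma$, and

$$|g(a)-\gamma|\le2\varepsilon\max|g|.$$

As $\varepsilon$ and $a$ were arbitrary, the local sums are constant at size $j$. □

Condition (c) is a finite test, and for $k=2$ it recovers the criterion of Malhotra and Serafini (2022). For graphs there are no atoms on three or more cases, so (c) makes every potential on three or more cases constant. An exponential random graph model built from finitely many subgraph counts, with fixed finite coefficients, is thus consistent only if its edges are i.i.d. There are no exceptional parameter values.

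For two variables, a standard mean-field argument also handles hidden relations and zeros.

**Theorem 3** *Take a two-variable Markov logic network with $f\ge0$, and observe some of its relations. If these are consistent, they have the same distribution as some of the relations of a directed two-variable network.*

**Proof** Call $x_{\{i\}}$ the label of case $i$. Fix $x_\emptyset$, and write $c(a,b)$ for the local sum of a pair with labels $a,b$. Given all labels, the pair variables are independent with distribution $f/c$.

A label with $c(a,a)=0$ occurs at most once. So, for large $n$, the structures of positive weight are covered by finitely many events of the following kind. The value $x_\emptyset$ is fixed, each label in a set $A$ occurs exactly once, and the other $m=n-|A|$ cases take arbitrary labels in a set $F$ disjoint from $A$. All label weights and local sums that can occur in the event are positive.

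Within one such event, Stirling's formula gives the total weight of a frequency vector $\theta$ on $F$ as

$$\exp\big(m^2Q(\theta)+mG(\theta)+O(\log m)\big).$$

Here $Q(\theta)=\frac12\sum_{a,b}\theta_a\theta_b\log c(a,b)$, and $G$ is the entropy plus a linear function. Let $M$ be the set of maximizers of $Q$ on the simplex, and let $D$ be the set of maximizers of $G$ on $M$.

The gradient of $Q$ at a point of $M$ vanishes along the face given by its support. So the midpoint of two points of $M$ with the same support is again in $M$. Since $G$ is strictly concave, $D$ has at most one point for each support and is finite.

Rounding a point of $D$ to multiples of $1/m$, within its own face, changes $m^2Q+mG$ by $O(1)$. Outside any neighborhood of $D$, compactness gives a $\delta>0$ such that each $\theta$ has $Q(\theta)\le\max Q-\delta$ or $G(\theta)\le\max_MG-\delta$. There are polynomially many frequency vectors, so conditionally on the event the frequencies concentrate on $D$.

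It follows that, along a subsequence, the pair consisting of $x_\emptyset$ and the overall label frequencies converges to a distribution with finite support. On any fixed set of cases, the limit is obtained by drawing this pair, then i.i.d. labels, then the pair variables from $f/c$. This is a directed two-variable network once the frequency vector is coded by extra nullary relations. Consistent observed relations have the same distribution as their limit. □

## 7 Examples

### 7.1 The number of states

Let $x_i$ and $z_j$ take $K$ values, and use the potential $1[x_i=z_j]$. All variables then share one uniformly distributed value, so the model is consistent. In any directed model for these data, the $x_i$ are i.i.d. given $H_\emptyset$. Being equal, they are determined by $H_\emptyset$, which therefore needs $K$ states. The bound in Theorem 1 is attained.

### 7.2 Hidden variables in new places

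Take three plates and observed signs $a_{ij},b_{jk},c_{ik}$, with the potential $1[a_{ij}b_{jk}c_{ik}=1]$. The solutions are

$$a_{ij}=r_is_j,\qquad b_{jk}=s_jt_k,\qquad c_{ik}=r_it_k,$$

and each arises from exactly two choices of the signs $r,s,t$. The model is therefore consistent, and is generated by independent fair signs $r_i,s_j,t_k$. A directed model on the original nodes alone would make the $a_{ij}$ independent. So the crossing arcs cannot always just be oriented, even when every variable is observed.

### 7.3 Tossing a coin

Hard constraints on three cases of one plate do give something new. Choose uniformly a linear order on the $n$ cases and one marker, and call a case heads if it precedes the marker. This is a three-variable network. Every structure has $n+2$ extensions by one case, so the network is consistent.

If $h$ cases are heads, the next is heads with probability $(h+1)/(n+2)$. The tosses are thus those of a coin whose bias is uniformly distributed. In a finite-state directed network the bias takes finitely many values, and de Finetti's mixing distribution is unique. So Theorem 2 needs $f>0$, and Theorem 3 fails for three variables.

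The $Beta(1.5,1.5)$ coin of (Buntine, 1995, Figure 8) can also be obtained exactly, using the leaf-insertion count of Rémy (1985). Distribute the cases among six bins, three marked heads. Give each bin an unrooted binary tree whose leaves are its cases and two distinct markers. Choose the whole structure uniformly.

Encode each tree by its shapes on sets of four leaves. A choice of binary shape for every four leaves comes from a tree, necessarily unique, exactly when it does so on every five leaves (Bandelt & Dress, 1986). So this is a five-variable network.

A bin with $m$ cases has $2m+1$ edges at which to attach a new case. Every structure therefore has $2n+6$ extensions, of which $2h+3$ give heads. The network is consistent, and the next toss is heads with probability $(h+1.5)/(n+3)$, as required.

## 8 Conclusion

For finite-state models whose data distribution does not depend on how many further cases exist, forbidding undirected arcs across plates costs no generality. The hidden variables may have to change, but their number of states is bounded from the unexpanded graph. The resulting model has no global normalizing constant and can be sampled one site at a time.

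Two cases are not settled here. One is chain graphs that violate the condition on parents in Corollary 1, such as those with directed arcs leaving a plate. The other is Markov logic with finite weights, hidden relations and three or more variables.
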